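# An Approximation Scheme for the Geometric Traveling Salesman Problem with Drones of Bounded Speed

Claude

*Autonomous unpublished manuscript*

## Abstract

A truck that carries a drone can serve customers faster than a truck alone, but the two vehicles must be synchronized. For the resulting traveling salesman problem with drone (TSP-D), the known approximation ratios grow with the speed-up $\alpha$ of the drone. We consider instances in $\mathbb R^d$ whose driving times are given by a norm and whose flying times are symmetric. For every fixed $d$, norm, $\alpha$ and $\varepsilon>0$, we give a randomized $(1+\varepsilon)$-approximation algorithm with running time $n^{1+o(1)}$. As in the model of Agatz, Bouman and Schmidt, nodes may be revisited, handling times are neglected, some customers may require the truck, and flying time may be limited. The result also holds for any fixed number of trucks, each with a fixed number of its own drones. If the limit also counts the time a drone waits for its truck, we show that every constant ratio below 2 is NP-hard to achieve in the Euclidean plane. The scheme then still applies if the limit may be exceeded by a factor $1+\varepsilon$.

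## 1 Introduction

A delivery drone is fast, but it carries one parcel at a time. Mounted on a truck, it can fly to one customer while the truck serves others, and rejoin the truck later. Agatz et al. [2018] formalized this planning problem as the TSP-D. They solved small Euclidean instances exactly and designed heuristics for larger ones. They also proved a ratio of $2+\alpha$ when the drone is at most $\alpha$ times as fast as the truck.

That guarantee is attained without ever launching the drone. It leaves open whether the savings offered by a drone can be found efficiently. We show that on geometric instances with bounded $\alpha$ they can, up to an arbitrarily small error (Table 1).

| | driving times | fleet | ratio |
|---|---|---|---|
| Agatz et al. [2018] | any metric | one truck, one drone | $2+\alpha$ |
| bin Othman et al. [2017] | any metric | one truck, one drone | $\min\{3/2+\alpha,\,1+\sqrt n\}$ |
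| Theorem 3.1 (fixed $\alpha$) | fixed norm on $\mathbb R^d$ | any fixed fleet | $1+\varepsilon$ |

Table 1: Approximation guarantees

The quadtree method for the Euclidean TSP does not apply directly. While a drone is away, driving is free up to the duration of the flight. One cell of the quadtree can be traversed during flights of order $\log n$ different scales, and a dynamic program must know how much of each flight is spent there. Rounding each amount to relative precision $\varepsilon/\log n$, as the depth of the tree suggests, gives a table of superpolynomial size. The usual patching of the tour also fails, because it moves driving time from one flight to another.

Our contributions are: (1) a structure theorem, by which some near-optimal solution enters each cell at only $(\log\log n)^{O(1)}$ points; (2) a dynamic program that stores *averages* of similar durations, whose errors are of second order, so that precision $\varepsilon/\sqrt{\log n}$ suffices; (3) the resulting approximation scheme, to our knowledge the first for the TSP-D; and (4) a hardness result and a bicriteria scheme for drones that use their battery while waiting.

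Section 2 reviews earlier work, and Section 3 states the problem and the main theorem. Section 4 proves the structure theorem. Sections 5 and 6 describe and analyze the dynamic program. Section 7 treats limits that include waiting time, and Section 8 concludes.

## 2 Related Literature

Truck-and-drone routing was introduced by Murray and Chu [2015] and Agatz et al. [2018]. Exact methods include dynamic programming [Bouman et al., 2018] and branch-and-price, which reaches about 40 nodes [Roberti and Ruthmair, 2021]. Wang et al. [2017] bound the savings of fleets, and Carlsson and Song [2018] study the savings asymptotically. For a more general metric model, Morandi et al. [2023] give a ratio that depends on the speed and number of the drones, and rule out a constant ratio unless P = NP. We know of no earlier improvement on the first two rows of Table 1 that is specific to the plane.

For the Euclidean TSP, approximation schemes are due to Arora [1998] and Mitchell [1999]. We use Arora's randomly shifted quadtree and his portals. Portals adapted to the instance or the tour appear in Rao and Smith [1998] and Kisfaludi-Bak et al. [2021]. Our portal reduction uses the heavy-light counting of Sleator and Tarjan [1983]. Reversing a subtour to remove a repeated edge is classical, and Morandi et al. [2023] apply it to drones.

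The closest dynamic programs are those for Euclidean capacitated vehicle routing by Das and Mathieu [2015] and Sitters [2025]. They also store rounded quantities for many paths per cell, and run in quasi-polynomial time and time $n^{O(\log\log n)}$, respectively. The idea that a grid of width $\theta$ can give an error of order $\theta^2$ is inspired by Dudley's [1974] approximation of convex bodies.

## 3 Problem Definition

Fix integers $d\ge2$ and $h,k\ge1$, a number $\alpha\ge1$, and a norm $\|\cdot\|$ on $\mathbb R^d$. An instance has $n$ nodes in $\mathbb R^d$, namely a depot and the customers. A truck needs time $\|u-v\|$ between two nodes, and a drone needs time
$$f(u,v)=f(v,u)\ge\|u-v\|/\alpha .$$
The function $f$ is otherwise arbitrary. The instance also specifies a set $V^t$ of truck-only customers and a limit $t^{\max}\le\infty$. We make three assumptions.

1. Each of $h$ trucks leaves the depot at time 0, stops at a sequence of nodes, and returns. It may wait and may revisit nodes.
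2. In a *sortie* $\sigma=(s,v,s')$, a truck launches a drone at node $s$. The drone serves a customer $v\notin V^t$ and is recovered by the same truck at node $s'$. In between, the sortie is *open*, and the time that passes is its *span* $D_\sigma$. The flying time $f(s,v)+f(v,s')$ must be at most $D_\sigma$ and at most $t^{\max}$.
3. At most $k$ sorties of a truck are open at once. Handling and recharging take no time. The launches and recoveries of a truck are linearly ordered, even when simultaneous.

In a *solution*, every customer is a stop of a truck or is served by a sortie. The *makespan* is the time at which the last truck finishes, and OPT is its minimum. For $h=k=1$ this is the TSP-D of Agatz et al. [2018].

Inserting waiting time or detours preserves feasibility. Also, by the third assumption,
$$\sum_\sigma D_\sigma\le k\cdot(\text{total duration of the routes})\le hk\cdot\text{makespan}. \tag{1}$$

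We charge unit time for real arithmetic, rounding, drawing a random integer, and evaluating the norm or $f$. Logarithms are binary.

**Theorem 3.1.** *Fix $d$, the norm, $\alpha$, $h$, $k$ and $\varepsilon>0$. There is a randomized algorithm with running time*
$$n\cdot2^{O(\sqrt{\log n}\,(\log\log n)^{6d+3})}=n^{1+o(1)}$$
*that returns a solution whose makespan is at most $(1+\varepsilon)\mathrm{OPT}$ with probability at least $3/4$.*

We prove the ratio $1+O(\eta)$, where $\eta$ is a sufficiently small negative power of two. From now on, $O(\cdot)$ hides a dependence on $d$, the norm, $\alpha$, $h$ and $k$, but not on $\eta$. We assume that $n$ is *large* in terms of all these parameters, including $\eta$. Smaller instances are solved by enumeration. After rescaling the coordinates, $\|x\|_\infty\le\|x\|\le\nu\|x\|_\infty$ for a constant $\nu$.

## 4 Theoretical Insights

We first round the instance and show that drone customers can be assumed to be isolated. We then fit a near-optimal solution to a quadtree.

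### 4.1 Rounding the instance

Deleting redundant sorties and replacing redundant stops by waiting increases neither the makespan nor any span. It therefore suffices to consider solutions with at most one sortie per customer and $O(n)$ stops.

Let $R>0$ be the largest distance of a customer from the depot. Then $R/\alpha\le\mathrm{OPT}\le2nR$. Scale all data so that $R=\alpha n/\eta$, put the depot at the origin, and move each node to a nearest point of $\mathbb Z^d$. Nodes may now coincide. In the rounded instance, we require each sortie to have span at least
$$F(s,v,s')=f(s,v)+f(v,s')+\nu ,$$
where $F=\infty$ if the sortie is forbidden by $V^t$ or $t^{\max}$.

A solution transfers between the two instances, in either direction, by adding $O(n)$ time. This is an $O(\eta)$ fraction of the optimum. We may thus work with the rounded instance, in which
$$n\le\mathrm{OPT}=O(n^2/\eta),\qquad D_\sigma\ge\max\{1,\|s-v\|/\alpha\}\quad\text{for }\sigma=(s,v,s'). \tag{2}$$

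### 4.2 Drone customers are isolated

Put $\beta=2$, $\kappa=4\beta\alpha/\eta$ and $\delta=\eta^2/(16\beta^2\alpha)$.

**Lemma 4.1.** *There is a solution $\mathcal S$ of makespan at most $(1+O(\eta))\mathrm{OPT}$, with at most one sortie per customer, such that for every sortie $\sigma$ at most $\kappa$ nodes lie within distance $\delta D_\sigma$ of its customer.*

*Proof.* Let $\mathcal S$ minimize $J=\text{makespan}+\eta\sum_\sigma D_\sigma$. A minimizer exists, because there are finitely many combinatorial types of solutions with $O(n)$ stops and each gives a linear program. By (1), $J(\mathcal S)\le(1+hk\eta)\mathrm{OPT}$. A detour of length $z$ raises $J$ by at most $(1+k\eta)z\le\beta z$.

Let $V_{\mathcal R}$ be the set of nodes where a truck stops, and consider a sortie with customer $v$ and span $D$. We could replace it by a detour from $V_{\mathcal R}$, so $2\beta\operatorname{dist}(v,V_{\mathcal R})\ge\eta D$.

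Let $S$ be the set of nodes within distance $\delta D$ of $v$, and let $\rho=\operatorname{dist}(S,V_{\mathcal R})$. Then $\rho\ge\eta D/(4\beta)>0$, and hence $\delta D\le\eta\rho/(4\beta\alpha)$. By (2), each node of $S$ is served by a sortie of span at least $\rho/\alpha$. All these sorties could be replaced by one detour of length at most $2\rho+2\delta D|S|$. Therefore
$$\frac{\eta\rho|S|}{\alpha}\le\beta\,(2\rho+2\delta D|S|)\le2\beta\rho+\frac{\eta\rho|S|}{2\alpha},$$
which gives $|S|\le\kappa$. □

### 4.3 Nested solutions

Let $L=\lceil3\log n\rceil$, and draw $\xi$ uniformly from $\{0,\dots,2^{L-1}-1\}^d$. The *root* is the half-open cube of side $2^L$ whose lowest corner has coordinates $-2^{L-2}-\xi_i-\frac12$. Repeated halving gives a tree of *cells*, where a cell of *level* $j$ has side $2^j$. The leaves are unit cubes centered at integer points. A cell is *nonempty* if it contains a node.

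For $0\le j<L$, a given hyperplane $x_i=c$ with $c\in\mathbb Z+\frac12$ belongs to the grid of level $j$ with probability $2^{-j}$. This event depends only on $\xi_i$.

Let $\gamma$ be the largest power of two with $\nu\gamma\le\delta\eta2^{-1/\eta}$. Let $\mu\in[L^2,2L^2)$ be a power of two. For a cell $C$ of level $j$ we define the following.

**Candidates:** Divide $C$ into $\gamma^{-d}$ equal half-open cubes. The set $A(C)$ consists of the customers in those cubes that contain at most $\kappa$ nodes. Thus $|A(C)|\le K:=\kappa\gamma^{-d}$.

**Stations:** These are the at most $\gamma^{-d}$ points of $C$ in the lattice $\Lambda_j=\max\{1,\gamma2^j\}\,\mathbb Z^d$. We have $\Lambda_{j+1}\subseteq\Lambda_j$, and every node is within distance $r_j:=\nu\gamma2^j$ of $\Lambda_j$. For stations $a,b$, let $F_C(a,v,b)$ be the minimum of $F(s,v,s')$ over nodes $s,s'\in C$ with $\|s-a\|,\|s'-b\|\le r_j$. This value may be $\infty$, and it is symmetric in $a$ and $b$.

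**Gates:** Divide each facet of $C$ into $\mu^{d-1}$ equal *boxes*. The gates of $C$ are the centers of these boxes together with the stations of $C$.

In a *nested route*, the truck has a position and a *current cell*. It starts and ends at the depot with the root as current cell. There are four kinds of steps.

- A *move* leads to any point of $\mathbb R^d$ and lasts at least the distance covered. Waiting counts as a move.
- A *pass* takes place at a gate of a cell $C$ and takes no time. It changes the current cell from the parent of $C$ to $C$ (an *entry*) or back (an *exit*).
- A *visit* takes place at the center of the current cell, which must be a leaf. It serves all customers in that leaf and needs no time.
- A *launch* or *recovery* takes place at a station of the current cell. It lasts at least $2r_j$, where $j$ is the level of that cell.

Each launch is paired with a later recovery to form a sortie. Both steps must have the same current cell $C$, with no exit from $C$ between them, and we say that the sortie *belongs to* $C$. It serves a customer $v\in A(C)$. Its span is the time strictly between the two steps, and must be at least $F_C(a,v,b)$, where $a,b$ are their stations. At most $k$ sorties may be open at once.

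A *nested solution* consists of $h$ nested routes that serve all customers. A *run* of $C$ is the part of a route between an entry to $C$ and the next exit from $C$. The runs of the root are the $h$ routes.

**Lemma 4.2.** *A nested solution yields a solution with the same makespan.*

*Proof.* Let $s,s'$ attain $F_C(a,v,b)$. During the launch step, drive from $a$ to $s$, launch, and drive back. Treat the recovery in the same way. Finally, replace all travel between consecutive stops at nodes by direct travel and waiting. □

### 4.4 A structure theorem

Put $P=L^{2d+1}$.

**Theorem 4.1.** *With probability at least $9/10$ over $\xi$, there is a nested solution $\mathcal N$ of makespan at most $(1+O(\eta))\mathrm{OPT}$ with the following properties.*

- **(N1)** *No customer has two sorties. If a sortie belonging to $Q$ serves $v$, then $v\in A(C)$ for every cell $C$ with $v\in C\subseteq Q$.*
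- **(N2)** *Each cell has at most $P$ runs. Together they start and end at no more than $(\log L)^{3d}$ different gates.*
- **(N3)** *Only nonempty cells have runs, and every run lasts at least $1/n$. Each leaf has at most one visit, and no two moves are consecutive.*

*Proof.* We modify the solution $\mathcal S$ of Lemma 4.1 and show that the expected total time added is $O(\eta)\mathrm{OPT}$. Markov's inequality then gives the result. Throughout this proof, $D_\sigma$ denotes the span in $\mathcal S$.

*Step 1: assigning sorties to cells.* Draw $j_0$ uniformly from $\{0,\dots,1/\eta-1\}$. The *level* of $\sigma$ is the least integer $j\equiv j_0\pmod{1/\eta}$ with $D_\sigma\le\eta2^j$. By (2), we have $0<j<L$ for large $n$. Since $D_\sigma>\eta2^{j-1/\eta}$,
$$r_j\le\delta D_\sigma . \tag{3}$$
Call $\sigma$ *bad* if

(i) the ball of radius $(\alpha+3)D_\sigma$ around its launch node is not contained in one cell of its level, or

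(ii) it is open at the launch or recovery of a sortie of the same truck that has a higher level.

Event (i) has probability $O(D_\sigma/2^j)=O(\eta)$. For (ii), a sortie $\sigma'$ can have a higher level than $\sigma$ only if $D_{\sigma'}>D_\sigma$. The probability of this is then at most
$$\eta\,\bigl(1+\log(D_{\sigma'}/D_\sigma)\bigr)\le2\eta D_{\sigma'}/D_\sigma .$$
At most $2k$ sorties are open at the launch or recovery of a given $\sigma'$. By (1), the expected total span of the bad sorties is therefore $O(\eta)\mathrm{OPT}$.

Let $B(\sigma)$ consist of $\sigma$ and all sorties of the same truck that are open at its launch and have span at most $D_\sigma$. By (2), their customers lie within distance $(\alpha+1)D_\sigma$ of the launch node of $\sigma$. For every bad $\sigma$, delete the sorties in $B(\sigma)$, and serve their customers by round trips of the truck inserted at the launch of $\sigma$. This adds at most $2k(\alpha+1)D_\sigma$.

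For each surviving sortie of level $j$, replace its launch by a move to a nearest point of $\Lambda_j$, a launch step of duration $2r_j$, and a move back. Do the same for its recovery. By (1) and (3), this adds $O(\eta)\mathrm{OPT}$ in total.

Let $\sigma$ survive, and let $Q_\sigma$ be the cell of its level that contains the ball in (i). A round trip made while $\sigma$ is open comes from a bad sortie of smaller span, since otherwise $\sigma$ would have been deleted. A launch or recovery made while $\sigma$ is open has level at most that of $\sigma$, by (ii). Hence, while $\sigma$ is open, the truck stays within distance $(\alpha+2)D_\sigma$ of its launch node.

The three nodes and the two stations of $\sigma$ lie in $Q_\sigma$. If $C\subseteq Q_\sigma$, the small cubes that define $A(C)$ have diameter at most $\delta D_\sigma$ by (3). Lemma 4.1 now gives (N1). In particular, at most $K$ sorties are assigned to any cell.

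*Step 2: inserting passes.* Condition on $j_0$. Let $\Pi$ be the multiset of all segments driven in $\mathcal S$, together with the round trips and station detours of *all* sorties, whether or not Step 1 inserted them. Then $\Pi$ does not depend on $\xi$. Its segments have integer endpoints and total length $O(\mathrm{OPT})$, and they lie inside the root.

Replace each segment by a slightly translated copy, joined to the original endpoints, so that it meets the half-integer hyperplanes one at a time. We do this independently of $\xi$, moving no point by more than 1 and adding at most 1 to the total length. Since $D_\sigma\ge1$, the truck still stays in $Q_\sigma$ while $\sigma$ is open. Call the meeting points *crossings*. A segment has as many crossings as its $\ell_1$-length, so there are $O(\mathrm{OPT})$ crossings.

Let the current cell be the leaf containing the truck, and insert a visit at every stop at a node. At a crossing, exit the cells that the truck leaves, from the bottom up. Then enter the cells that it reaches, from the top down. Make each of these passes at the center of the box containing the crossing, by a round trip from the crossing. These round trips are moves and cause no further passes. The expected time added per crossing is
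$$\sum_{j<L}2^{-j}\cdot O(2^j/\mu)=O(1/L).$$

At a launch or recovery of level $j$, exit the cells of level less than $j$ that contain the station, perform the step, and enter these cells again. This is free, since the point is a station of all of them. Treat the depot likewise at both ends of each route. By (ii), there is no exit from $Q_\sigma$ while $\sigma$ is open. We now have a nested solution.

*Step 3: few passes per gate.* Suppose that a route passes the same gate of $C$ twice in the same direction. Suppose also that no launch or recovery belonging to a proper ancestor of $C$ lies between these passes. Delete both passes and reverse the part between them, exchanging entries with exits and launches with recoveries. Positions and current cells match at both ends.

Any sortie that is open during a pass of $C$ belongs to a proper ancestor of $C$. Hence no sortie has exactly one of its two steps in the reversed part. All spans are preserved, as is the bound on open sorties. The flight requirements are symmetric, so the result is again a nested solution.

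Repeat this as long as possible, over all cells. The process ends because it removes passes, and it never increases the number of passes at any gate. The proper ancestors of $C$ have at most $2KL$ launches and recoveries. In the end, each gate of $C$ is therefore passed at most $2(h+2KL)\le L^2$ times.

For large $n$, this gives at most $P$ runs per cell. Moreover, if a box $I$ contains $N(I)$ crossings of $\Pi$, its gate is passed at most $\min\{N(I),L^2\}$ times.

*Step 4: few gates per cell.* Let $g\in[(\log L)^3,2(\log L)^3)$ be a power of two. Divide each facet of each cell into $g^{d-1}$ equal *blocks*, each a union of boxes. In each block, call the lexicographically first box with largest $N(I)$ *heavy*, and the other boxes *light*. Replace each pass at the gate of a light box by a move to the heavy gate of its block, a pass there, and a move back. At level $j$ this costs $O(2^j/g)$ per pass. Each cell now uses at most $2dg^{d-1}+\gamma^{-d}\le(\log L)^{3d}$ gates, which gives (N2).

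To bound the cost, fix a half-integer hyperplane $H$ perpendicular to axis $i$, and condition on all coordinates of $\xi$ except $\xi_i$. For each $j$, this determines the boxes and blocks that $H$ has if it belongs to the grid of level $j$. It also determines which of these boxes are light. Let $I_j(x)$ be the box of level $j$ containing the crossing $x\in H$. The expected cost on $H$ is at most
$$\sum_{j<L}2^{-j}\,O\!\left(\frac{2^j}{g}\right)\sum_{\substack{I\text{ light}\\ \text{of level }j}}\min\{N(I),L^2\}
=O\!\left(\frac1g\right)\sum_{x}\ \sum_{j:\,I_j(x)\text{ light}}\min\left\{1,\frac{L^2}{N(I_j(x))}\right\}.$$

Put $e=\log(\mu/g)=O(\log L)$. If $I_j(x)$ is light, its block contains at least $2N(I_j(x))$ crossings, and this block lies in $I_{j'}(x)$ for all $j'\ge j+e$. Within one residue class of $j$ modulo $e$, the counts of successive light boxes thus at least double. The inner sum is therefore at most
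$$e\sum_{m\ge0}\min\{1,L^22^{-m}\}=O((\log L)^2).$$
Summing over all $H$ gives expected cost $O(\mathrm{OPT}/\log L)\le\eta\,\mathrm{OPT}$.

*Step 5: cleaning up.* Empty cells have no sorties or visits, so we can delete their passes. Keep at most one visit per leaf, add waiting time $1/n$ to each run, and merge consecutive moves. There are at most $n(L+1)P$ runs, so the time added is at most $\eta\,\mathrm{OPT}$ by (2). This gives (N3). □

## 5 A Dynamic Programming Formulation

Put
$$\theta=\eta/\sqrt L,\qquad U=4PL^2,\qquad G=\bigl\lceil\sqrt L\,(\log L)^{6d+2}\bigr\rceil .$$
The *type* of a run is $(a,b,\ell)$, where the run leads from gate $a$ to gate $b$. The *load* $\ell\in\{0,\dots,k\}$ is the number of sorties open at its start. These belong to proper ancestors and stay open throughout the run.

A *profile* of a nonempty cell $C$ consists of:

- a set $X\subseteq A(C)$ of customers that are left to proper ancestors;
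- a *unit* $u\in[n^{-2},n^3]$, which is a power of two;
- at most $G$ *groups* $(\tau,m,T)$, where $\tau$ is a type, $1\le m\le P$ and $T\in\{u,2u,\dots,Uu\}$.

A group offers $m$ *slots* of type $\tau$, each with *nominal duration* $T/m$.

Suppose that a profile is chosen for each nonempty child of $C$. A *script* of type $(a,b,\ell)$ is a sequence of steps leading from $a$ to $b$. It may contain moves between gates of $C$ or of its children, and the visits, launches and recoveries allowed while $C$ is current. It may also *call* a slot of a child. Calling a slot of type $(a',b',\ell')$ takes the truck from $a'$ to $b'$.

Each step of a script has a nominal duration, which is a multiple of $u$ and at least the minimum duration of that step. For a call, this minimum is the nominal duration of the slot.

A *plan* for a profile of $C$ chooses a feasible profile for each nonempty child, and $m$ scripts of type $\tau$ for each group $(\tau,m,T)$. It must satisfy four conditions.

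- **(P1)** Every slot of every child is called exactly once.
- **(P2)** In each script, launches and recoveries are paired into sorties whose nominal spans are at least the required values of $F_C$. The load of the script plus the number of its open sorties never exceeds $k$. At each call, this sum equals the load of the slot.
- **(P3)** Each customer in the set $X$ of a child is served by a sortie of the plan or lies in the set $X$ of $C$. If $C$ is a leaf without a visit, this is required of all its customers.
- **(P4)** The nominal durations of the scripts of a group $(\tau,m,T)$ sum to $T$, and each differs from $T/m$ by at most $\theta T/m$.

A profile is *feasible* if it has a plan. A profile of the root is *final* if $X=\emptyset$ and it has exactly $h$ slots, all from depot to depot with load 0. Its *value* is the largest nominal duration of a slot.

**Lemma 5.1.** *All feasible profiles, with one plan each, can be computed in time $n\,2^{O(G\log L)}$.*

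*Proof.* There are $O(nL)$ nonempty cells, each with $2^{O(G\log L)}$ profiles. The sets $A(C)$ are found by counting. To compute $F_C$, scan the nodes of $C$ once for each station $a$ and candidate $v$, minimizing $f(s,v)$ subject to $\|s-a\|\le r_j$.

Process the cells from the bottom up. For each profile of $C$ and each choice of feasible profiles of its children, write the scripts step by step, one group after another. It suffices to remember:

- the number of uncalled slots in each group of each child;
- the current group and script, the nominal time used in each, and the position;
- the candidates served so far, and whether a visit has occurred;
- the customer, station and starting time of each open sortie.

There are $2^{O(G\log L)}$ such states. Finding a plan is a reachability problem on them. □

## 6 Analysis of the Approximation Scheme

A slot promises only the average duration of the scripts in its group. Section 6.1 shows that these promises can almost be kept. Section 6.2 shows that averaging does not lose the solution $\mathcal N$.

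### 6.1 Constructing a solution from a profile

**Lemma 6.1.** *From a feasible final profile of value $Y$, we can construct a random nested solution of makespan at most $Y+\Delta$, where $\Delta\ge0$ and $\mathbb E\Delta\le2\eta h(k+1)Y$.*

*Proof.* Follow the stored plans from the root down. In every group, independently, match the slots to the scripts by a uniformly random bijection. To execute a slot, execute its script. To execute a call, enter the child, execute the slot, and exit. Then wait for the difference between the nominal durations of the call and the slot. All other steps take their nominal durations.

By (P1), every script is executed exactly once. By (P2) and (P3), at most $k$ sorties of a truck are open at once, and all customers are served. Only the spans may be too short.

We claim that the actual duration $Z$ of a slot of level $j$ with nominal duration $y$ satisfies
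$$\mathbb EZ=y,\qquad\mathbb EZ^2\le(1+\theta^2)^{j+1}y^2. \tag{4}$$
Consider consecutive steps of a script of level $j$, with nominal duration $y'$ and actual duration $Z'$. We have
$$\mathbb EZ'=y',\qquad\mathbb EZ'^2\le(1+\theta^2)^jy'^2. \tag{5}$$
For $j=0$ this holds because there are no calls. For $j>0$ it follows from (4) at level $j-1$ and Minkowski's inequality.

A slot receives a uniformly random script of its group, independently of all choices at lower levels. By (P4), the nominal durations of these scripts have mean $y$ and mean square at most $(1+\theta^2)y^2$. So (5) implies (4).

Since $(1+\theta^2)^{L+1}\le1+4\eta^2$, every route and every span satisfies $\mathbb E|Z-y|\le2\eta y$, where $y$ is its nominal and $Z$ its actual duration. Let $\Delta$ be the sum of $|Z-y|$ over all routes and spans. Taking expectations in the first inequality of (1) shows that the nominal spans sum to at most $khY$. This gives the bound on $\mathbb E\Delta$.

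Finally, wait for $\max\{0,y-Z\}$ before the recovery of each sortie. All spans are then long enough, and the makespan is at most $Y+\Delta$. □

### 6.2 Constructing a profile from a solution

Averaging can change a duration by a factor $1+\theta$ at each of $L$ levels, and $\theta L$ is large. We therefore track a potential in place of the individual errors. For $x>0$ and $y\ge0$ let
$$\varphi(x,y)=x+\frac{(y-x)^2}{\eta x}=\Bigl(1+\frac1\eta\Bigr)x-\frac{2y}{\eta}+\frac{y^2}{\eta x},$$
and put $\varphi(0,0)=0$. Then $\varphi(x,x)=x$, and the Cauchy–Schwarz inequality gives
$$\varphi(x+x',y+y')\le\varphi(x,y)+\varphi(x',y'). \tag{6}$$
From $|y-x|\le\eta x+(y-x)^2/(\eta x)$ and $y^2\le2x^2+2(y-x)^2$ we obtain
$$\max\{x,y\}\le(1+\eta)\varphi(x,y),\qquad y^2/x\le2\varphi(x,y). \tag{7}$$

**Lemma 6.2.** *Let $x_1,\dots,x_m,y_1,\dots,y_m\in[u,Uu]$. We can permute the $y_i$ and split the indices into at most $2\log_{1+\theta}U+1$ classes such that:*

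*(a) every $y_i$ differs from the mean $\bar y$ of its class by at most $\theta\bar y$;*

*(b) after each $y_i$ is replaced by the mean of its class, $\sum_i\varphi(x_i,y_i)$ is at most $1+8\eta/L$ times its original value.*

*Proof.* Permuting and averaging affect $\sum\varphi(x_i,y_i)$ only through the term $\eta^{-1}\sum y_i^2/x_i$. Number the $x_i$ in increasing order and sort the $y_i$ in the same order. By the rearrangement inequality, this does not increase that term.

Classify the indices by the pair
$$\bigl(\lfloor\log_{1+\theta}(x_i/u)\rfloor,\ \lfloor\log_{1+\theta}(y_i/u)\rfloor\bigr).$$
Both entries are nondecreasing in $i$, which bounds the number of classes. Property (a) is immediate.

Consider one class, and let $x_*$ be its smallest $x_i$. We have $|\bar y-y_i|\le\theta y_i$, $\bar y\le2y_i$ and $|1/x_i-1/x_*|\le\theta/x_i$. Since $\sum(\bar y-y_i)=0$,
$$\sum\frac{\bar y^2-y_i^2}{x_i}\le2\bar y\sum\frac{\bar y-y_i}{x_i}=2\bar y\sum(\bar y-y_i)\Bigl(\frac1{x_i}-\frac1{x_*}\Bigr)\le4\theta^2\sum\frac{y_i^2}{x_i}.$$
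By (7), the right-hand side is at most $8\theta^2\sum\varphi(x_i,y_i)$. Property (b) follows from $\theta^2/\eta=\eta/L$. □

**Lemma 6.3.** *If a nested solution $\mathcal N$ as in Theorem 4.1 exists, then some feasible final profile has value at most $(1+O(\eta))\mathrm{OPT}$.*

*Proof.* Let $t_p$ and $\ell_p$ be the duration and load of a run $p$ of $\mathcal N$. Let $t(C)$ be the total duration of the runs of $C$, and put $\omega=1+10\eta/L$. We prove the following claim by induction on the level $j$ of a nonempty cell $C$.

*Claim.* The cell $C$ has a feasible profile whose set $X$ consists of the customers in $C$ that $\mathcal N$ serves by sorties of proper ancestors. There is a type-preserving bijection between the runs of $C$ and the slots of this profile. There are also numbers $x_p\ge t_p$ such that, if $y_p$ is the nominal duration of the slot of run $p$,
$$\Phi(C):=\sum_p(1+\eta)^{\ell_p}\varphi(x_p,y_p)\le(1+\eta)^k\omega^{j+1}t(C). \tag{8}$$

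By (N1), this set $X$ is contained in $A(C)$. We use the profiles that the claim provides for the children. If $C$ has no runs, then neither do its children, and the plan without scripts works. Otherwise put $W=(1+\eta)^k\omega^jt(C)$.

*Copying.* Turn each run $p$ of $C$ into a script by replacing each run $q$ of a child with a call of its slot. Give every step a pair $(x,y)$, where $y$ is its provisional nominal duration.

- A step other than a call gets $(t,t)$, where $t$ is its duration in $\mathcal N$.
- A call made while no sortie of $C$ is open gets $(x_q,y_q)$.
- A call made while some sortie of $C$ is open gets $(z,z)$, where $z=\max\{x_q,y_q\}$.

Conditions (P1) and (P3) hold. So does (P2), because every step inside a sortie of $C$ has nominal duration at least its duration in $\mathcal N$. Let $(x_p,y_p)$ be the sum of the pairs in the script of $p$. Then $x_p\ge t_p$.

In the second case above, $\ell_q=\ell_p$. In the third case, $\ell_q\ge\ell_p+1$, so (7) gives
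$$(1+\eta)^{\ell_p}\varphi(z,z)\le(1+\eta)^{\ell_q}\varphi(x_q,y_q).$$
By (6) and the induction hypothesis, the sum in (8) is at most $W$ at this stage.

*Rounding.* Let $u$ be the power of two in $\bigl(W/(2PL^2),\,W/(PL^2)\bigr]$. Since $1/n\le W=O(n^2/\eta)$, it is an admissible unit. Round the nominal duration of each step up to a multiple of $u$, and append a wait of length $u$ to each script. Add the same amounts to the $x$-values.

By (N1)–(N3), the scripts have $O(P)$ steps in total. By (6), the sum in (8) therefore grows by $O(W/L^2)$, and it is now at most $(1+\eta/L)W$. By (7),
$$\sum_p\max\{x_p,y_p\}\le2W\le Uu .$$
In particular, all $x_p$ and $y_p$ lie in $[u,Uu]$.

*Averaging.* Apply Lemma 6.2 separately to the runs of each type. Each number $x_p$ stays with its run, and each script moves with its nominal duration. The scripts of a class form a group, and we match its slots to the runs of that class. Condition (P4) is part (a) of the lemma. By (N2), the number of groups is at most
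$$(k+1)(\log L)^{6d}\cdot O(\sqrt L\log L/\eta)\le G .$$
By part (b), $\Phi(C)\le(1+8\eta/L)(1+\eta/L)W\le\omega W$. This proves the claim.

At the root all loads are 0, and (8) gives $\sum_p\varphi(x_p,y_p)\le(1+O(\eta))\sum_pt_p$. Each of the $h$ terms satisfies $\varphi(x_p,y_p)\ge x_p\ge t_p$. Hence each term is at most $t_p+O(\eta)\mathrm{OPT}$. By (7), $y_p\le(1+O(\eta))\mathrm{OPT}$. □

### 6.3 The algorithm

1. Round the instance and draw the shift $\xi$.
2. Compute all feasible profiles and choose a final one of least value. If there is none, return any truck-only solution.
3. Apply Lemmas 6.1 and 4.2, and transfer the result to the original instance.

*Proof of Theorem 3.1.* By Theorem 4.1 and Lemma 6.3, with probability at least $9/10$ the chosen profile has value $Y\le(1+O(\eta))\mathrm{OPT}$. By Lemma 6.1 and Markov's inequality, $\Delta=O(\eta)Y$ with probability at least $9/10$. The ratio follows by taking $\eta$ small enough in terms of $\varepsilon$.

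Each stored plan is a simple path among the states of Lemma 5.1. The time bound of that lemma therefore covers the whole algorithm. □

## 7 Limits That Include Waiting Time

So far, $t^{\max}$ restricts only the flying time. In Murray and Chu [2015], a drone also uses its battery while it waits for the truck. We model this by an *endurance* $E$, which is an upper bound on every span, and write $\mathrm{OPT}_E$ for the optimum under this constraint.

**Theorem 7.1.** *Let $h=k=1$, let $\alpha\ge1$ be rational, and let $f(u,v)=\|u-v\|/\alpha$ in the Euclidean plane, with truck-only customers allowed. It is NP-hard to approximate $\mathrm{OPT}_E$ within any constant factor less than 2.*

*Proof.* Given a set $S\subset\mathbb Z^2$ of $m\ge3$ points, it is NP-complete to decide whether $S$ has a Hamiltonian cycle with edges of length 1 [Itai et al., 1982]. Translate $S$ so that the lowest of its leftmost points is $p=(0,0)$. The only possible neighbors of $p$ are $(1,0)$ and $p'=(0,1)$. We may thus assume that $p'\in S$. The cycle exists if and only if there is a Hamiltonian path from $p$ to $p'$ with edges of length 1.

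For a large integer $q$, put $z=(q-1/q)/4$ and $\rho=(q+1/q)/4$. Place the depot at $(-z,\frac12)$. It is at distance $\rho$ from $p$ and $p'$, and farther from every other point of $S$. Put $E=2\rho+m-1$. A closed walk from the depot through all of $S$ of length at most $E$ exists if and only if the cycle does.

Let $V^t=S$ and $t^{\max}=\infty$, and add a customer $v=(-z-\alpha E/2,\frac12)$. The only feasible sortie to $v$ starts and ends at the depot and has span $E$. If the cycle exists, then $\mathrm{OPT}_E\le E$.

Suppose that it does not. If the truck visits $v$, it drives at least $\alpha E+2z$. Otherwise it misses a point of $S$ during the sortie and needs another trip from the depot to $S$ and back. In both cases $\mathrm{OPT}_E\ge E+2z$. The ratio $(E+2z)/E$ tends to 2 as $q/m$ grows. □

The hardness disappears with a small battery reserve. The proof is given in the Appendix.

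**Theorem 7.2.** *With the fixed parameters and running time of Theorem 3.1, we can compute a solution in which all spans are at most $(1+\varepsilon)E$. With probability at least $3/4$, its makespan is at most $(1+\varepsilon)\mathrm{OPT}_E$.*

## 8 Conclusions

For a fixed dimension, fleet and speed-up, synchronizing trucks and drones does not prevent near-optimal planning in almost linear time. A strict limit on waiting plus flying time does prevent it, unless P = NP.

The dependence of our running time on $\varepsilon$ and the other fixed parameters is enormous, and we do not propose the scheme for practical use. Our proof does not cover a speed-up or fleet size that is part of the input, nor models that forbid revisits. It would also be interesting to know whether a similar scheme exists on planar road networks.

## Appendix

### Proof of Theorem 7.2

Assume $\varepsilon\le1$ and put $\lambda=4k(\alpha+1)/\varepsilon$. For a solution with unrestricted spans, define
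$$\text{overrun}=\sum_\sigma\max\{0,D_\sigma-E\},\qquad\text{cost}=\text{makespan}+\lambda\cdot\text{overrun}.$$
The minimum cost $\mathrm{OPT}'$ is at most $\mathrm{OPT}_E$.

We first show that any solution can be repaired so that all spans are at most $(1+\varepsilon)E$ and the makespan is at most the original cost. Call $\sigma$ bad if $D_\sigma>(1+\varepsilon)E$. For each bad $\sigma$, replace $B(\sigma)$ by round trips as in Step 1 of Theorem 4.1. This adds at most
$$2k(\alpha+1)D_\sigma\le\lambda(D_\sigma-E).$$
A sortie that is open at the launch of $\sigma$ either lies in $B(\sigma)$ or is itself bad. So no surviving span changes.

It remains to find a solution of cost at most $(1+O(\eta))\mathrm{OPT}'$. We follow Sections 4–6 with $\mathrm{OPT}'$ in place of OPT, and let $O(\cdot)$ also depend on $\lambda$. Inserting time $z$ raises the cost by at most $(1+\lambda k)z$. The changes are as follows.

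1. *Rounding and isolation.* Section 4.1 applies with $E$ scaled like the other data. In Lemma 4.1, minimize $J=\text{cost}+\eta\sum D_\sigma$ and take $\beta=2+\lambda k$. The same proof gives a solution of cost at most $(1+O(\eta))\mathrm{OPT}'$.

2. *Nested solutions.* Define the overrun of a nested sortie of level $j$ and span $D$ as $\max\{0,D+2r_j-E\}$. In Lemma 4.2, spend the spare time of the two steps before the launch and after the recovery. The conversion then does not increase the cost. The proof of Theorem 4.1 only deletes sorties, makes reversals that preserve spans, and inserts total time $O(\eta)\mathrm{OPT}'$. By (1) and (3), the terms $2r_j$ also sum to $O(\eta)\mathrm{OPT}'$. Hence $\mathcal N$ has cost at most $(1+O(\eta))\mathrm{OPT}'$.

3. *The dynamic program.* For each feasible profile, store a plan that minimizes the total nominal overrun in the cell and its descendants. The states of Lemma 5.1 determine the nominal span at each recovery, so this is a shortest path problem on the same states. Choose the final profile that minimizes its value plus $\lambda$ times its stored overrun.

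4. *Lemma 6.1.* After the final waiting is inserted, the spans exceed their nominal values by at most $(k+1)\Delta$ in total. The cost therefore exceeds the nominal cost by $O(\Delta)$.

5. *Lemma 6.3.* Regard each increase of an $x$-value during copying or rounding as waiting inserted into $\mathcal N$ at that step. The total waiting is $\sum_p(x_p-t_p)$ over the runs of the root, which is $O(\eta)\mathrm{OPT}'$ by (8). Every step inside a sortie of its own script has $y=x$. The nominal span of a sortie is thus its span in $\mathcal N$ plus the waiting inserted inside it. Each wait lies inside at most $k$ sorties, so the constructed plans have overrun at most that of $\mathcal N$ plus $O(\eta)\mathrm{OPT}'$. The stored plans have no larger overrun.

As in Section 6.3, the algorithm now returns a solution of cost at most $(1+O(\eta))\mathrm{OPT}'$ with probability at least $3/4$. Choosing $\eta$ small enough and applying the repair completes the proof. □
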